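# Spectral Properties of the Powers of a Kernel: A Robust Macaulay Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the spectra of the integral operators $K_m$ associated with the pointwise powers $k^m$ of a bounded positive definite kernel constrain each other. For ranks, the answer is Macaulay's theorem: if $K_m$ has rank $d$, then $K_{m+1}$ has rank at most an explicit number $d^{\langle m\rangle}$, of order $d^{1+1/m}$. We show that this survives approximation. If the eigenvalues of $K_m$ beyond the first $d$ sum to $\varepsilon$, then those of $K_{m+1}$ beyond the first $(1+\eta)d^{\langle m\rangle}$ sum to at most $C\varepsilon$, where $C$ depends only on $m$, on $\eta>0$ and on the bound on the kernel. For kernels with unit diagonal, we determine, up to constants depending on $m$, all the joint behaviors that the eigenvalue tails of $K_1,K_2,\dots$ can have. We also obtain the sharp dimension-free exponent governing Gaussian kernel-PCA when the parameter of the kernel is multiplied by a rational factor.

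## 1 Introduction

Taking powers is one of the most common operations on kernels. It produces polynomial kernels from linear ones, and narrow Gaussian kernels from wide ones. Powers also arise in the analysis of a single kernel. In the work of Zwald, Bousquet and Blanchard [15] on Kernel Principal Component Analysis (kernel-PCA), the optimal reconstruction error is a sum of eigenvalues of the operator $K_1$ with kernel $k$. The rates in their bounds on the estimation error, however, are set by the eigenvalues of the operator $K_2$ with kernel $k^2$.

These two spectra enter their analysis as separate inputs, although they come from the same kernel and the same distribution. Which pairs of spectra can occur? More generally, what does the spectrum of one power of a kernel say about the others?

In finite rank, this is a classical question in another language. The rank of $K_m$ is the number of linearly independent forms of degree $m$ on the data in feature space. It is therefore a Hilbert function, and its growth was determined by Macaulay [12]. But rank is unstable under perturbation, and it is infinite for most kernels in use.

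In this work we prove Macaulay's bound for tails of eigenvalues, losing an arbitrarily small proportion in the dimension and a constant factor in the error. No smoothness is assumed, and the constants depend neither on the distribution nor on the dimension of the feature space. For kernels with unit diagonal, we then show that, up to constants, this growth bound and a known monotonicity property are the only constraints. For instance, exponents $\alpha_m>1$ occur as the decay rates $\lambda_j(K_m)\asymp j^{-\alpha_m}$ of such a kernel if and only if $\alpha_m$ is non-increasing and $m(\alpha_m-1)$ is non-decreasing.

Our approach starts from the splitting into heavy and light elements used to count triangles and database joins [1, 13]. We carry it out for projectors that do not commute, which gives the right exponent. Combining the outcome with the recovery theorem of Fawzi and Renner [10] gives a strengthening of strong subadditivity for well-spread symmetric states, and from it Macaulay's constant.

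Section 2 collects the background. Section 3 compares the spectra of successive powers, and Section 4 contains the classification and its consequences for kernel-PCA. Earlier work is discussed in Section 5. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Background Material on Tensor Powers

Let $H$ be a separable Hilbert space. We write $\mathrm{Sym}^mH$ for the subspace of symmetric tensors in $H^{\otimes m}$, and $\Pi_V$ for the orthogonal projector onto $V$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$.

A *state* is a positive operator $\rho$ of trace one, and its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. For a state on $\mathrm{Sym}^mH$, the *marginal* $\rho_j$ is obtained by taking the partial trace over any $m-j$ factors. It is a state on $\mathrm{Sym}^jH$. In finite dimension, the marginals of the uniform state on $\mathrm{Sym}^mH$ are uniform, by unitary invariance. We write $h$ for the binary entropy function.

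Let $V\subset H^{\otimes m}$ have finite dimension. For $1\le i\le m+1$, let $Q_i$ be the projector on $H^{\otimes(m+1)}$ that acts as the identity on factor $i$ and as $\Pi_V$ on the other factors, taken in order. Our main object is
$$\Delta_V=\sum_{i=1}^{m+1}(I-Q_i).$$
For every $\varphi\in H$,
$$\langle\varphi^{\otimes(m+1)},\Delta_V\varphi^{\otimes(m+1)}\rangle=(m+1)\|\varphi\|^2\operatorname{dist}^2(\varphi^{\otimes m},V).\tag{1}$$

### 2.2 Macaulay's Bound and the Recovery Theorem

Every integer $d\ge1$ has a unique expansion $d=\sum_{i=r}^m\binom{a_i}{i}$ with $a_m>\dots>a_r\ge r\ge1$. Put $d^{\langle m\rangle}=\sum_{i=r}^m\binom{a_i+1}{i+1}$. This is a non-decreasing function of $d$, and
$$d^{\langle m\rangle}\sim\frac{(m!\,d)^{1+1/m}}{(m+1)!}\qquad(d\to\infty).\tag{2}$$

**Theorem 1 (Macaulay [12], see [6, Section 4.2]).** *If $H$ has finite dimension and $V\subset\mathrm{Sym}^mH$ has dimension at most $d$, then $(V\otimes H)\cap\mathrm{Sym}^{m+1}H$ has dimension at most $d^{\langle m\rangle}$.*

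To match the usual formulation, note that this intersection is the orthogonal complement, in degree $m+1$, of the polynomial ideal generated by $V^\perp$.

**Theorem 2 (Fawzi–Renner [10, Theorem 5.1]).** *Let $\rho$ be a state on a product $A\otimes B\otimes C$ of finite-dimensional complex spaces, with $\rho_B$ invertible. There are unitaries $U_B$ and $U_{BC}$ such that the state $\tau$, obtained by applying the map*
$$X\mapsto U_{BC}\,\rho_{BC}^{1/2}\big(\rho_B^{-1/2}U_BXU_B^*\rho_B^{-1/2}\otimes I_C\big)\rho_{BC}^{1/2}\,U_{BC}^*$$
*to the factor $B$ of $\rho_{AB}$, satisfies*
$$S(\rho_{AB})+S(\rho_{BC})-S(\rho_B)-S(\rho)\ge-\log\|\rho^{1/2}\tau^{1/2}\|_1^2 .$$

### 2.3 Assumptions and Basic Facts

Let $X$ have distribution $P$. Let $k$ be a real positive definite kernel with reproducing kernel Hilbert space $H$, and put $\varphi_x=k(x,\cdot)$. Throughout, we keep the setting of [15].

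**Assumption 1.** *The functions $\varphi_x$ are measurable, $H$ is separable, and $k(X,X)\le M$ almost surely.*

We call $k$ *normalized* if $k(x,x)=1$ for all $x$. Let $K_m$ be the integral operator on $L_2(P)$ with kernel $k(x,y)^m$, with eigenvalues $\lambda_j(K_m)$ in non-increasing order. For real $d\ge1$, put
$$R_m(d)=\sum_{j>d}\lambda_j(K_m).$$
A feature map of $k^m$ is $x\mapsto\varphi_x^{\otimes m}$. By [15, Corollary 1],
$$R_m(d)=\min_{\dim V\le d}\mathbb E\operatorname{dist}^2(\varphi_X^{\otimes m},V),\tag{3}$$
where $V$ may range over subspaces of either $H^{\otimes m}$ or $\mathrm{Sym}^mH$. Thus $R_m(d)$ is the optimal reconstruction error of kernel-PCA with kernel $k^m$. Since $P$ may be an empirical measure, our inequalities also apply to the entrywise powers of any Gram matrix.

The following fact is known [3, 14].

**Lemma 1.** *If $k$ is normalized, then $R_m(d)\le R_{m+1}(d)$.*

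*Proof.* Let $D_i$ be the operator of multiplication on $L_2(P)$ by the $i$-th function of an orthonormal basis of $H$. Then $\sum_iD_i^2=I$ and $K_{m+1}=\sum_iD_iK_mD_i$. If $\Pi$ is a projector of rank at most $d$, then $B=\sum_iD_i\Pi D_i$ satisfies $0\le B\le I$ and $\operatorname{tr}B=\operatorname{tr}\Pi$. Hence $\operatorname{tr}\Pi K_{m+1}=\operatorname{tr}BK_m\le\sum_{j\le d}\lambda_j(K_m)$. Both $K_m$ and $K_{m+1}$ have trace one. □

## 3 General Results on Eigenvalues of Successive Powers

By (1), if $V$ approximates $\varphi_x^{\otimes m}$ well, then $\varphi_x^{\otimes(m+1)}$ is concentrated on the bottom of the spectrum of $\Delta_V$. Our task is therefore to count the small eigenvalues of this operator.

### 3.1 Direct Approach

The key property is that $\Delta_V$ dominates the identity up to a Hilbert–Schmidt correction. It is proved in Appendix A, for real or complex $H$.

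**Lemma 2.** *Let $V\subset H^{\otimes m}$ have dimension at most $d$, where $m,d\ge1$.*

*(i) There is an operator $T$ with $\|T\|_{HS}^2\le m^2d^{1+1/m}$ such that $\Delta_V\ge(I-T)^*(I-T)$.*

*(ii) For every $t>0$, there are a subspace $L\subset H$ with $\dim L\le d/t^{m-1}$ and an operator $T'$ with $\|T'\|_{HS}^2\le m^2td$ such that, for all $f\in H^{\otimes(m+1)}$,*
$$\|f\|\le\|(\Pi_L\otimes I)f\|+\|T'f\|+\langle f,\Delta_Vf\rangle^{1/2}.$$

This gives a bound with the right exponent and explicit constants.

**Theorem 3.** *Under Assumption 1, for all integers $m,d\ge1$ and all $\eta\in(0,1)$,*
$$R_{m+1}\Big(\frac{m^2}{\eta^2}\,d^{1+1/m}\Big)\le\frac{(m+1)M}{(1-\eta)^2}\,R_m(d).$$

*Proof.* Let $\dim V\le d$ and take $T$ from Lemma 2(i). At most $m^2d^{1+1/m}/\eta^2$ singular values of $T$ exceed $\eta$. If $f$ is orthogonal to the corresponding right singular vectors, then $\langle f,\Delta_Vf\rangle\ge(1-\eta)^2\|f\|^2$. So the spectral subspace $W$ of $\Delta_V$ for $[0,(1-\eta)^2)$ has dimension at most $m^2d^{1+1/m}/\eta^2$. Since $\Delta_V\ge(1-\eta)^2(I-\Pi_W)$, identity (1) gives
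$$\operatorname{dist}^2(\varphi_x^{\otimes(m+1)},W)\le\frac{(m+1)k(x,x)}{(1-\eta)^2}\operatorname{dist}^2(\varphi_x^{\otimes m},V).\tag{4}$$
Take expectations and use (3). □

Inequality (4) holds at every point, and $W$ depends only on $V$ and $\eta$. It therefore applies equally to uniform approximation, and to a subspace $V$ learned from data.

### 3.2 Entropy Approach

Lemma 2 does not use the symmetry of the tensors, which is responsible for the factorials in (2). The next lemma recovers them. Strong subadditivity would give only the lower bound zero.

**Lemma 3.** *Let $L$ be a complex Hilbert space of dimension $p$, let $j\ge1$, and let $\rho$ be a state on $\mathrm{Sym}^{j+1}L$. Suppose that, for some $\kappa\ge1$, we have $\|\rho_j\|\le\kappa p^{-j}$ and $\rho_{j-1}\ge\kappa^{-1}p^{-(j-1)}I$ on $\mathrm{Sym}^{j-1}L$. Then*
$$2S(\rho_j)-S(\rho_{j-1})-S(\rho)\ge-\log\Big(\frac j{j+1}+2\kappa^{5/2}p^{-1/(2j)}\Big).$$

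We can now state our main result. Its proof, and that of Lemma 3, are in Appendix B.

**Theorem 4.** *(i) For every $m\ge1$ and $\eta>0$, there is a constant $C(m,\eta)$ such that, for all $k$ and $P$ satisfying Assumption 1 and all integers $d\ge1$,*
$$R_{m+1}\big((1+\eta)\,d^{\langle m\rangle}\big)\le C(m,\eta)\,M\,R_m(d).$$

*(ii) For all integers $m,d\ge1$, there are a normalized kernel and a distribution for which $K_m$ has rank $d$ and $K_{m+1}$ has rank $d^{\langle m\rangle}$.*

Part (ii) is classical in substance. It shows that no dimension below $d^{\langle m\rangle}$ can be used in (i), whatever the constant. Taking $\eta<1/d^{\langle m\rangle}$ in (i) gives exactly Macaulay's dimension, with a constant that depends only on $m$ and $d$. Unlike the constant of Theorem 3, $C(m,\eta)$ is not explicit.

## 4 Application to Kernel-PCA

The number of components that kernel-PCA with kernel $k^m$ needs to reach the error $\varepsilon$ is
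$$N_m(\varepsilon)=\min\{d\in\{1,2,\dots\}:R_m(d)\le\varepsilon\}.$$
For non-increasing functions $f,g:(0,\infty)\to[1,\infty)$, write $f\preceq g$ if there is $C\ge1$ such that $f(C\varepsilon)\le Cg(\varepsilon)$ for all $\varepsilon$. Write $f\approx g$ if $f\preceq g$ and $g\preceq f$.

### 4.1 The Possible Reconstruction Errors

**Theorem 5.** *Let $g_1,g_2,\dots$ be non-increasing functions from $(0,\infty)$ to $[1,\infty)$. There are a normalized kernel and a distribution with $N_m\approx g_m$ for every $m$ if and only if*
$$g_m\preceq g_{m+1}\preceq g_m^{1+1/m}\quad\text{for every }m.\tag{5}$$
*All implied constants may depend on $m$.*

Necessity is Lemma 1 together with Theorem 3. The construction is in Appendix B. For the usual decay rates, the condition reads as follows.

**Corollary 1.** *Let $\alpha_m>1$ and $b_m>0$ for $m\ge1$. Among normalized kernels:*

*(i) one can have $\lambda_j(K_m)\asymp j^{-\alpha_m}$ for every $m$ if and only if $\alpha_m$ is non-increasing and $m(\alpha_m-1)$ is non-decreasing;*

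*(ii) one can have $\log(1/\lambda_j(K_m))\asymp j^{b_m}$ as $j\to\infty$ for every $m$ if and only if $b_m$ is non-increasing and $mb_m$ is non-decreasing.*

*Proof.* For integers $j\ge1$ and $A\ge2$, monotonicity of the eigenvalues gives
$$\lambda_{2j}(K_m)\le\frac{R_m(j)}j,\qquad\lambda_j(K_m)\ge\frac{R_m(j)-R_m(Aj)}{Aj}.$$
Taking $A$ large, we see that the two behaviors are equivalent to $R_m(d)\asymp d^{1-\alpha_m}$ and to $\log(1/R_m(d))\asymp d^{b_m}$, respectively. These mean $N_m\approx(1+1/\varepsilon)^{1/(\alpha_m-1)}$ and $N_m\approx\log^{1/b_m}(e+1/\varepsilon)$. Apply Theorem 5. □

For the two operators of [15], we can also dispense with normalization.

**Corollary 2.** *Let $\alpha_1,\alpha_2>1$. Under Assumption 1, one can have $\lambda_j(K_1)\asymp j^{-\alpha_1}$ and $\lambda_j(K_2)\asymp j^{-\alpha_2}$ if and only if*
$$\frac{\alpha_1+1}2\le\alpha_2<2\alpha_1-1.$$

*Proof.* Theorem 3 gives the first inequality. For the second, let $s(x)=k(x,x)$ and work on $\{s>0\}$. Consider the unit features $u_x=\varphi_x/\sqrt{s(x)}$ under the distribution proportional to $s^2P$. Let $e_d(x)\le1$ be the squared distance from $u_x$ to the span of their first $d$ principal directions. Lemma 1 and (3) give $\mathbb E[s^2e_d]\le R_2(d)$, so $e_d$ decreases to zero almost surely. By Cauchy–Schwarz,
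$$R_1(d)^2\le(\mathbb E[se_d])^2\le R_2(d)\,\mathbb E[e_d\mathbf 1_{s>0}]=o(R_2(d)),$$
which is the second inequality.

Conversely, if $(\alpha_1+1)/2\le\alpha_2\le\alpha_1$, use Corollary 1 with $\alpha_m=\alpha_2$ for $m\ge2$. If $\alpha_1<\alpha_2<2\alpha_1-1$, take $k(i,j)=i^{\alpha_1-\alpha_2}\mathbf 1_{i=j}$ and $P(i)\propto i^{\alpha_2-2\alpha_1}$ on the positive integers. □

With $n$ observations and a fixed number of components, the local complexity term of [15] has the order of $\inf_s\{s/n+\sqrt{R_2(s)/n}\}$, that is, $n^{-\alpha_2/(\alpha_2+1)}$. The best rate for this term that can be deduced from $\alpha_1$ alone is therefore $n^{-(\alpha_1+1)/(\alpha_1+3)}$.

### 4.2 Changing the Bandwidth

Let $R^\gamma(d)$ denote the optimal reconstruction error with $d$ components for the kernel $\exp(-\gamma\|x-y\|^2)$ on a separable Hilbert space.

**Corollary 3.** *For every rational $\theta>1$, there is a constant $C_\theta$ such that, for all distributions, all $\gamma>0$ and all integers $d\ge1$,*
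$$R^{\theta\gamma}(C_\theta d^{\theta})\le C_\theta R^\gamma(d).$$
*This fails if $d^\theta$ is replaced by $d^{\theta'}$ with $\theta'<\theta$.*

*Proof.* Write $\theta=l/m$, take the Gaussian kernel with parameter $\gamma/m$, and apply Theorem 3 to the powers $m,\dots,l-1$. The exponents multiply to $l/m$.

For sharpness, let $P$ be uniform on $\{0,1\}^s$. The kernel operator is the $s$-th tensor power of a matrix with eigenvalues $w_\gamma=(1-e^{-\gamma})/2$ and $1-w_\gamma$. By the law of large numbers, as $s\to\infty$, $R^\gamma(e^{sr})$ tends to $0$ if $r>h(w_\gamma)$ and to $1$ if $0<r<h(w_\gamma)$. Moreover $h(w_{\theta\gamma})/h(w_\gamma)\to\theta$ as $\gamma\to0$. We can thus choose $\gamma$ and $r$ with $r>h(w_\gamma)$ and $\theta'r<h(w_{\theta\gamma})$, and take $d=\lfloor e^{sr}\rfloor$. □

For example, increasing $\gamma$ by ten percent raises the number of components from $d$ to at most $O(d^{1.1})$, at the price of a constant factor in the error. This holds for any data in any dimension.

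## 5 Discussion

The standard way to approximate a product of kernels is to take the tensor product of the approximating subspaces. This proves the case $m=1$ of Theorem 4(i), and with it the first inequality of Corollary 2. For normalized kernels, together with Lemma 1, it passes from $k^m$ to $k^l$ with the exponent $\lceil l/m\rceil$. The exponent $l/m$ requires a different argument. Lemma 1 is the majorization theorem for Schur products of Bapat and Sunder [3], and is also an instance of the theorem of Nielsen and Kempe [14].

Macaulay's theorem is the case of zero error, and the attainment of his bound by sets of points is classical (see [11]). The usual proof degenerates an ideal to a monomial one, which preserves dimensions but not distances. We know of no earlier version with a dimension-free error bound. Stability theorems such as [9] address a different issue, namely the structure of nearly extremal sets.

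The closest analytic result is the non-commutative Loomis–Whitney inequality of Carlen and Lieb [7] (see also [5]). If $\dim H=p\ge2$, applying it to $\Pi_V+p^{-m}(I-\Pi_V)$ shows that $\Delta_V$ has $O(d^{1+1/m})$ eigenvalues below $1/\log p$. Lemma 2 replaces this threshold by any constant below one. Removing the logarithm is what makes a classification up to constants possible. The correction of entropies by factorials in the proof of Theorem 4 is suggested by the entropy approach to the Kruskal–Katona theorem of Chao and Yu [8]. There one orders the elements of a set at random. Lemma 3 is a substitute for that step.

For Gaussian kernels, Belkin [4] compares the function spaces at different bandwidths, and Avron et al. [2] bound the statistical dimension in terms of the dimension and diameter of the data. Corollary 3 compares the eigenvalue tails directly and involves neither quantity.

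## 6 Conclusion

Macaulay's growth law holds, up to a factor $1+\eta$, for the eigenvalue tails of the powers of any bounded kernel. For normalized kernels, this law and monotonicity describe all the possible reconstruction errors up to constants. We have not obtained an explicit value of $C(m,\eta)$. We also do not know whether Theorem 4(i) holds with $\eta=0$ and a constant that depends on $m$ only.

## A Heavy and Light Subspaces

*Proof (of Lemma 2).* Fix $t>0$ and put $F_m=\Pi_V$. For $j=m-1,\dots,0$, let $B_j$ be the partial trace of $F_{j+1}$ over its last factor, and let $F_j$ be the spectral projector of $B_j$ for $(t,\infty)$. Both act on $H^{\otimes j}$, which is the scalar field when $j=0$. Since $t\operatorname{tr}F_j\le\operatorname{tr}B_j=\operatorname{tr}F_{j+1}$, we have
$$\operatorname{tr}F_j\le d/t^{m-j},\qquad(I-F_j)B_j(I-F_j)\le tI.\tag{6}$$

Now let $F_j$ act on the first $j$ factors of $H^{\otimes(m+1)}$. Set $A_m=I$ and, for $0\le j\le m$,
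$$A_{j-1}=A_jF_j,\qquad E_j=A_j(I-F_j).$$
All these operators are contractions. Although the $F_j$ need not commute, we have two telescoping identities:
$$E_j=A_j-A_{j-1},\qquad E_jE_j^*=A_jA_j^*-A_{j-1}A_{j-1}^*.$$
For $s\in\{0,1\}$, they give $\sum_{j=s}^mE_j=I-A_{s-1}$ and $\sum_{j=s}^mE_jE_j^*\le I$. The latter implies $\|\sum_jE_jf_j\|^2\le\sum_j\|f_j\|^2$ for arbitrary vectors $f_j$. With $T_s=\sum_{j=s}^mE_jQ_{j+1}$, we obtain
$$\|(I-A_{s-1}-T_s)f\|^2=\Big\|\sum_{j=s}^mE_j(I-Q_{j+1})f\Big\|^2\le\langle f,\Delta_Vf\rangle.\tag{7}$$

We next bound $T_s$. Its last term vanishes, because $Q_{m+1}=F_m$. For $j<m$ we have $E_j=A_{j+1}F_{j+1}(I-F_j)$, so
$$\|E_jQ_{j+1}\|_{HS}^2\le\operatorname{tr}\big[Q_{j+1}(I-F_j)F_{j+1}(I-F_j)Q_{j+1}\big].$$
In this product, only $F_{j+1}$ acts on factor $j+1$. Taking the trace over that factor first, the right side becomes
$$\operatorname{tr}\big[\Pi_V\big((I-F_j)B_j(I-F_j)\otimes I\big)\big]\le td$$
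by (6). Hence $\|T_s\|_{HS}\le m\sqrt{td}$.

For (i), take $s=0$ and $t=d^{1/m}$. Then $B_0=\operatorname{tr}F_1\le t$, so $F_0=0$ and $A_{-1}=0$. Inequality (7) is the claim with $T=T_0$.

For (ii), take $s=1$, $T'=T_1$, and let $L\subset H$ be the range of $F_1$. Since $\|A_0f\|\le\|F_1f\|$, the claim follows from (6), (7) and the triangle inequality. □

## B Proofs

*Proof (of Lemma 3).* Apply Theorem 2 with $A=C=L$ and $B=\mathrm{Sym}^{j-1}L$. Then $\rho_{AB}$ and $\rho_{BC}$ are copies of $\rho_j$, and $\rho_B=\rho_{j-1}$. We regard $\rho$ and $\tau$ as states on $L^{\otimes(j+1)}$, and write $\Pi$ for the projector onto $\mathrm{Sym}^{j+1}L$. By Cauchy–Schwarz,
$$\|\rho^{1/2}\tau^{1/2}\|_1^2=\|\rho^{1/2}\,\Pi\tau^{1/2}\|_1^2\le\operatorname{tr}\Pi\tau.$$
It remains to bound this trace.

Let $e_1,\dots,e_p$ be an orthonormal basis of $L$. Define $Z_c:B\to L^{\otimes j}$ by
$$Z_cb=U_{BC}\,\rho_{BC}^{1/2}\big(\rho_B^{-1/2}U_Bb\otimes e_c\big).$$
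Then $\tau=\sum_{c=1}^p\tau_c$ with $\tau_c=(I\otimes Z_c)\rho_j(I\otimes Z_c)^*$. The hypotheses give $\|Z_c\|^2\le\kappa^2/p$ and $\|\rho_j\|_{HS}^2\le\kappa p^{-j}$, whence
$$\|\tau_c\|_{HS}\le\kappa^{5/2}p^{-1-j/2}.\tag{8}$$

Fix $c$ and let $V$ be the range of $Z_c$. It has dimension at most $p^{j-1}$, and $\tau_c=Q_1\tau_cQ_1$. Lemma 2(i), with $m=j$, gives
$$\Delta_V\ge I-T-T^*,\qquad\|T\|_{HS}\le j\,p^{j/2-1/(2j)}.$$
The $Q_i$ are conjugate to each other by permutations of the factors, so $\Pi Q_i\Pi$ does not depend on $i$. Compressing the last inequality by $\Pi$ therefore gives
$$\Pi Q_1\Pi-\frac j{j+1}I\le\frac{\Pi(T+T^*)\Pi}{j+1}.$$
By monotonicity of eigenvalues, the positive part of the left side has Hilbert–Schmidt norm at most $2p^{j/2-1/(2j)}$. The same holds with $Q_1\Pi Q_1$ in place of $\Pi Q_1\Pi$, since these two operators have the same eigenvalues. Using (8),
$$\operatorname{tr}\Pi\tau_c=\operatorname{tr}(Q_1\Pi Q_1\tau_c)\le\frac j{j+1}\operatorname{tr}\tau_c+2\kappa^{5/2}p^{-1-1/(2j)}.$$
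Sum over the $p$ values of $c$. □

*Proof (of Theorem 4(i)).* We show that there is $c=c(m,\eta)>0$ with the following property:

> If $V\subset\mathrm{Sym}^mH$ has dimension at most $d$, and $\langle f,\Delta_Vf\rangle\le c\|f\|^2$ on a subspace $U\subset\mathrm{Sym}^{m+1}H$, then $\dim U\le(1+\eta)d^{\langle m\rangle}$.

This suffices. Indeed, for such $V$ the operator $\Delta_V$ commutes with permutations, so it preserves $\mathrm{Sym}^{m+1}H$. We can take for $U$ its spectral subspace there for $[0,c]$, and then (1) and (3) give the theorem with $C(m,\eta)=(m+1)/c$.

For $m=1$, the spectrum of $\Delta_V$ lies in $\{0,1,2\}$ and its symmetric null space is $\mathrm{Sym}^2V$, so $c=1/2$ works.

Let $m\ge2$, and suppose that no $c$ works. Then there is a sequence of data $(H,V,U,d,\delta)$, whose index we suppress, such that $\delta\to0$, $\langle f,\Delta_Vf\rangle\le\delta\|f\|^2$ on $U$, and
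$$D:=\dim U=\lfloor(1+\eta)d^{\langle m\rangle}\rfloor+1.$$
Below, constants depend only on $m$ and $\eta$. By (2), $D\asymp d^{1+1/m}$. Put $\sigma=\Pi_U/D$. Then
$$\sum_{i>d}\lambda_i(\sigma_m)\le\operatorname{tr}\sigma(I-Q_{m+1})\le\delta.\tag{9}$$

*Step 1: localization.* Let $a\in(0,1]$. Apply Lemma 2(ii) with $t=ad^{1/m}$, and take quadratic means over an orthonormal basis of $U$. This gives
$$1\le(\operatorname{tr}\sigma_1\Pi_L)^{1/2}+C\sqrt a+\sqrt\delta.$$
Consequently,
$$\dim L\le a^{1-m}d^{1/m},\qquad\operatorname{tr}\sigma_1(I-\Pi_L)\le C(\sqrt a+\sqrt\delta).\tag{10}$$
For any projector $F$ on $H$, the union bound for commuting projectors gives
$$\operatorname{tr}\sigma(I-F^{\otimes(m+1)})\le(m+1)\operatorname{tr}\sigma_1(I-F).\tag{11}$$
After passing to a subsequence, either $d$ is constant or $d\to\infty$.

*Step 2: the case of constant $d$.* The space $U$ lies in the $(m+1)$-th tensor power of the support of $\sigma_1$. Embed this support isometrically in $\ell_2$, so that $\sigma_1$ becomes diagonal with non-increasing entries. Let $G_s$ be the projector onto the first $s$ coordinates. It maximizes $\operatorname{tr}\sigma_1F$ among projectors $F$ of rank at most $s$. Since $a$ is arbitrary, (10) and (11) show that
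$$\lim_{s\to\infty}\limsup\ \operatorname{tr}\sigma(I-G_s^{\otimes(m+1)})=0,$$
where the upper limit is taken along our sequence.

As $D$ is constant, we can therefore extract a subsequence along which orthonormal bases of $U$ converge in norm. Their limits span a space $U^\infty\subset\mathrm{Sym}^{m+1}\ell_2$ of dimension $D$. The states $\sigma$ and their marginals converge in trace norm. By (9), the range $V^\infty$ of the limit of $\sigma_m$ has dimension at most $d$, and $U^\infty\subset V^\infty\otimes\ell_2$.

For large $s$, the projector $G_s^{\otimes(m+1)}$ is injective on $U^\infty$. Applying Theorem 1 to $G_s^{\otimes m}V^\infty$ gives $D\le d^{\langle m\rangle}$, a contradiction.

*Step 3: the case $d\to\infty$.* Complexify all spaces. Take $a=\max(\delta,1/\log d)$, so that $a\to0$ and $a=d^{-o(1)}$. With $L$ as in (10), put $p=\dim L$ and $G=\Pi_L^{\otimes(m+1)}$. By (11), $\operatorname{tr}\sigma(I-G)\le C\sqrt a$. Define
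$$\sigma'=\frac{G\sigma G}{\operatorname{tr}G\sigma},\qquad\rho=(1-a)\sigma'+a\omega,$$
where $\omega$ is the uniform state on $\mathrm{Sym}^{m+1}L$. We have $\|\sigma-G\sigma G\|_1\le2\|(I-G)\sigma^{1/2}\|_{HS}$. Also $\|\omega\|\le\|\sigma'\|$, because $\sigma'$ is a state on the same space. Hence
$$\|\rho-\sigma\|_1\le Ca^{1/4},\qquad\|\rho\|\le\frac{1+o(1)}D.\tag{12}$$

Since $\|\rho\|\ge p^{-(m+1)}$, the bounds (10) and (12) imply $p=d^{1/m+o(1)}$. For $0\le j\le m$, it follows that
$$\|\rho_j\|\le p^{m+1-j}\|\rho\|\le p^{-j+o(1)},\qquad\rho_j\ge a\omega_j\ge ap^{-j}I\ \text{ on }\mathrm{Sym}^jL.$$
So Lemma 3 applies to $\rho_{j+1}$ for $1\le j\le m$, with $\kappa=p^{o(1)}$. In terms of $s_j=S(\rho_j)+\log j!$, it says
$$s_{j+1}-s_j\le s_j-s_{j-1}+o(1).$$
As $s_0=0$, we deduce
$$s_{m+1}\le(1+1/m)s_m+o(1).\tag{13}$$

By (12), $S(\rho)\ge\log D-o(1)$. By (9) and (12), the eigenvalues of $\rho_m$ beyond the first $d$ have total mass $\beta\le Ca^{1/4}$. The rank of $\rho_m$ is at most $p^m\le a^{-m(m-1)}d$. Splitting the eigenvalues into these two groups gives
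$$S(\rho_m)\le h(\beta)+\log d+\beta\,m(m-1)\log(1/a)=\log d+o(1).$$
Inserting both estimates in (13) yields $(m+1)!\,D\le(1+o(1))(m!\,d)^{1+1/m}$. By (2), this means $D\le(1+o(1))d^{\langle m\rangle}$, again a contradiction. □

*Proof (of Theorem 4(ii)).* With the expansion of Section 2.2, put $p_i=a_i-i+1$, so that $1\le p_r\le\dots\le p_m$. Regard the spaces $\mathbb R^{p_i+1}$ as nested. For $i=r,\dots,m$, choose a linear hyperplane $L_i$ of $\mathbb R^{p_i+1}$ that contains none of $L_r,\dots,L_{i-1}$. Let $\chi_i(s)$ be the dimension of the space of forms of degree $s$ restricted to $L_r\cup\dots\cup L_i$, and let $\chi_{r-1}=0$.

A form on $\mathbb R^{p_i+1}$ vanishes on this union exactly when it is the equation of $L_i$ times a form that vanishes on the previous subspaces. Thus, for $s\ge1$,
$$\chi_i(s)=\binom{p_i+s-1}{s}+\chi_{i-1}(s-1).$$
It follows that $\chi_m(m)=d$ and $\chi_m(m+1)=d^{\langle m\rangle}$. Take the linear kernel on the unit sphere, and let $P$ be the average of the uniform distributions on the unit spheres of the $L_i$. Then $K_s$ has rank $\chi_m(s)$. □

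*Proof (of Theorem 5).* It remains to prove sufficiency. Assume (5) and put $y_m=g_m^{1/m}$. For $l\le m$ we have $g_l\preceq g_m$ and $y_m\preceq y_l$. Choose $A_m\ge1$ such that $y_m(A_m\varepsilon)\le A_my_l(\varepsilon)$ for all $l\le m$ and all $\varepsilon$. For $i\ge1$, define
$$q_{m,i}=\Big\lfloor\frac{y_m(A_m2^{-i})}{m2^mA_m}\Big\rfloor.$$
These integers are non-decreasing in $i$, and
$$(mq_{m,i})^l\le2^{-m}g_l(2^{-i})\qquad(l\le m).\tag{14}$$

The input space is the disjoint union of a point $*$ and of the sets $\mathbb N^m$, $m\ge1$. Put $k(*,*)=1$ and
$$k(x,y)=\frac1m\sum_{r=1}^m\mathbf 1_{x_r=y_r}\qquad(x,y\in\mathbb N^m),$$
with $k=0$ between different pieces. This is a normalized positive definite kernel. Let $P_{m,i}$ be uniform on the cube $\{1,\dots,q_{m,i}\}^m$, or concentrated at $*$ if $q_{m,i}=0$. Take
$$P=\sum_{m,i\ge1}2^{-m-i}P_{m,i}.$$

*Upper bound.* Fix $l$ and $i$. With probability at least $1-2^{-i}$, the point $X$ equals $*$ or lies in one of the cubes $\{1,\dots,q_{m,i}\}^m$, $m\ge1$. A cube of side $q$ in $\mathbb N^m$ has $q^m$ points, and its features span at most $mq$ dimensions. Their $l$-th tensor powers therefore span at most $\min(q^m,(mq)^l)$ dimensions. Use the first bound for $m<l$ and the second for $m\ge l$. By (3) and (14),
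$$N_l(2^{-i})\le1+\sum_{m\le l}g_m(2^{-i}).$$
By monotonicity, this gives $N_l\preceq g_l$.

*Lower bound.* Fix $m$ and $i$, and let $q=q_{m,i}$. Suppose first that $q\ge1$. On $\mathbb N^m$, the expansion of $k^m$ is a sum of positive definite kernels, one of which is $m^{-m}\mathbf 1_{x=y}$. Under $P_{m,i}$, all $q^m$ eigenvalues of the operator with kernel $k^m$ are thus at least $(mq)^{-m}$. Since $P\ge2^{-m-i}P_{m,i}$, formula (3) gives
$$R_m(d)\ge\tfrac12(2m)^{-m}2^{-i}\qquad\text{for }d\le q^m/2.$$
With $c_m=(2m)^{-m}/4$, we obtain, also when $q=0$,
$$N_m(c_m2^{-i})\ge\max(1,q^m/2)\ge\frac{(q+1)^m}{2^{m+1}}\ge\frac{g_m(A_m2^{-i})}{2^{m+1}(m2^mA_m)^m}.$$
By monotonicity, this gives $g_m\preceq N_m$. □
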